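\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eff}{\mathrm{eff}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
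\DeclareMathOperator{\sgn}{sgn}

\title{\bf Exact Minimax Risk for Treatment Effects under Pure Differential Privacy: Additive Noise Can Be Suboptimal at the Critical Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pure differential privacy forces an estimator to be random, and at budgets $\epsilon$ of order $n^{-1/2}$ this randomness is as large as the sampling error. For weighted average treatment effects under a logistic propensity model, Ohnishi and Awan identified the minimax mean squared error up to a model-dependent factor. We determine it up to a factor $1+o(1)$ whenever $n$ and $n\epsilon$ diverge. The answer is the value of a Gaussian estimation problem under a metric privacy constraint, and one estimator attains it both globally and near every distribution. In general this value is not obtained by adding noise to an average of influence functions, even when the influence function and the noise are both optimized. For discrete covariates and $\epsilon=c/\sqrt n$, we evaluate the local risk, up to an error exponentially small in $c^2$, through the minimum mean squared error of a Laplace signal in Gaussian noise. We exhibit a model class on which every additive rule misses the minimax constant. We also prove that the best additive rule never loses more than the factor $\pi/\mathrm e<1.16$.
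\end{abstract}

\section{Introduction}
Observational studies often use medical or administrative records that cannot be disclosed. Differential privacy (DP) \citep{DMNS} lets a curator publish an estimated effect while bounding, through a budget $\epsilon$, what the publication reveals about any one person. An analyst then needs to know how much accuracy a given budget must cost. Without privacy, semiparametric theory describes the best attainable accuracy by a number, the efficiency bound. When privacy noise is not negligible, the available answers are mostly rates.

For weighted average treatment effects with a logistic propensity score, \citet[Theorem~3.2]{OA} bounded the minimax mean squared error $R^*_{n,\epsilon}$ over all $\epsilon$-DP estimators by
\begin{equation}\label{eq:OA}
\max\Big\{\frac1{256n},\ \frac3{32}\min\Big(1,\frac1{n^2\epsilon^2}\Big)\Big\}
\le R^*_{n,\epsilon}\le
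\min\Big\{4,\ \frac{C_{\rm stat}}n+\frac{C_{\rm priv}}{n^2\epsilon^2}\Big\}.
\end{equation}
The upper constants depend on the dimension, the overlap and the conditioning of the design, while the lower constants do not. Those authors single out the critical budget $\epsilon\asymp n^{-1/2}$, at which both terms matter, and they optimize the division of the budget within their own mechanism. The best risk over all mechanisms is left undetermined.

The difficulty is that a logistic model restricts the law of the data, so the effect has many influence functions. The one with the smallest variance need not have the smallest range, and the range governs the privacy noise. A natural guess is that one should balance these two quantities, as in robust statistics, and add Laplace noise to the resulting average. We show that this guess is always close to the truth but is not exact in general.

This paper makes three contributions. First, Theorem~\ref{thm:main} and Corollary~\ref{cor:global} replace \eqref{eq:OA} by the equivalence
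\[
R^*_{n,\epsilon}=\{1+o(1)\}\max_P\cR_P\big(n^{-1/2},(n\epsilon)^{-1}\big)
\qquad\text{as }\min(n,n\epsilon)\to\infty,
\]
where $\cR_P$ is the value of a Gaussian problem. The estimands, the model class and the competing estimators are those of \eqref{eq:OA}. We assume only that the two inequalities defining the class can be satisfied strictly. The same function $\cR_P$ is the local minimax risk at each $P$.

Second, we evaluate $\cR_P$. Theorem~\ref{thm:bounds} reduces it to a convex program when either sampling or privacy dominates, and places it within the factor $\pi/\mathrm e$ of the best additive rule at every budget. Theorem~\ref{thm:nonlinear} gives an explicit nonlinear rule that is optimal up to an exponentially small error for discrete covariates. Corollary~\ref{cor:strict} shows that the nonlinearity can lower the global minimax constant as well as the local one.

Finally, we obtain the minimax constant in closed form for stratified designs and measure the gap left by the estimator of \citet{OA}. In their allocation example, the coefficient of $(n\epsilon)^{-2}$ can be reduced from 5,376 to less than 73 with no increase in sampling variance.

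Our results are asymptotic, with fixed dimension, and do not supersede \eqref{eq:OA} when $n\epsilon$ stays bounded. Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:method} states the estimator and its guarantees, and Section~\ref{sec:examples} treats the examples. All proofs are in the supplement.

\subsection{Current Literature}
Private estimators of treatment effects from observational data have been built from inverse weighting \citep{Lee}, subsampling and aggregation \citep{Guha}, ensembles of nuisance fits \citep{Lebeda}, and propensity blocking \citep{Stewardson}. These papers analyze particular procedures. The closest result on optimality for our problem is \eqref{eq:OA}.

General theory for central DP gives global rates \citep{Barber,Cai} and local rates up to constants or logarithms \citep{McMillan,Asi}. The nonprivate efficiency bound is attainable when privacy noise is negligible \citep{Smith}. Sharp constants are known for releasing statistics of a fixed database, where sampling plays no role \citep{Koufogiannis,Takakura}, and for parametric estimation under local DP \citep{Steinberger}. We are not aware of a published exact constant for a restricted semiparametric model under pure central DP at the critical budget.

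Several of our tools are borrowed. Passing to a Gaussian limit, averaging over translations, and correcting a pilot estimate in one step are classical \citep{Lehmann,vdV}, and private pilots appear in \citet{McMillan} and \citet{Steinberger}. Our limiting constraint is the metric privacy of \citet{Chatz}. The trade-off between variance and bounded influence is due to \citet{Hampel}, and \citet{DworkLei} and \citet{Avella} connected bounded influence with privacy. Lemma~\ref{lem:univ} is a squared-error form of the universal optimality theorems of \citet{Ghosh} and \citet{Fernandes}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation and Causal Estimands}
We work in the setting of \citet{OA}. Each of $n$ iid units has covariates in a public space $\mathcal X$, a binary treatment $Z$, and potential outcomes $Y(0),Y(1)\in[0,1]$ that are independent of $Z$ given the covariates. The observed outcome is $Y=Y(Z)$. A public map $\phi:\mathcal X\to\R^d$ satisfies $\|\phi\|_2\le C_\phi$. To shorten formulas, $X$ denotes the \emph{feature vector}, and $\cK$ denotes the closure of $\phi(\mathcal X)$.

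Let $e_\theta(x)=\{1+\exp(-\theta^\top x)\}^{-1}$. The parameter ranges over a compact convex set $\Theta$ on which $\eta\le e_\theta\le1-\eta$, for some $\eta>0$. For fixed $\alpha,\beta\in[-1,0]$, the weights of \citet{Zhao} are $w_1(e)=e^\alpha(1-e)^{\beta+1}$ and $w_0(e)=e^{\alpha+1}(1-e)^\beta$. For a record $o=(x,z,y)$, put
\[
A_\theta(o)=\big[zw_1\{e_\theta(x)\}-(1-z)w_0\{e_\theta(x)\}\big]y,\qquad
h_\theta(x)=e_\theta(x)^{\alpha+1}\{1-e_\theta(x)\}^{\beta+1}.
\]
Write $Pf$ for the mean of $f$ under $P$. When the propensity score is $e_\theta$, the target is
\begin{equation}\label{eq:tau}
\tau(P)=\frac{\E[h_\theta(X)\{Y(1)-Y(0)\}]}{\E h_\theta(X)}=\frac{PA_\theta}{Ph_\theta}.
\end{equation}
The choices $(\alpha,\beta)=(-1,-1)$ and $(0,-1)$ give the average treatment effect (ATE) and the effect on the treated (ATT).

Fix $g,r>0$, let $\Theta_r=\{\theta:\overline B(\theta,r)\subseteq\Theta\}$, and suppose $0\in\Theta_r$. The class $\cP_{\rm reg}$ contains the laws with propensity score $e_\theta$ for some $\theta\in\Theta_r$ and with $\E XX^\top\succeq gI_d$. The following condition is in force throughout.

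\begin{assumption}[Nondegenerate class]\label{ass}
The set $\Theta_r$ has an interior point, and some covariate law satisfies $\E XX^\top\succ gI_d$.
\end{assumption}

Every class covered by \eqref{eq:OA} satisfies this after an arbitrarily small decrease of $g$ and $r$. It excludes cases such as $\Theta_r=\{0\}$, in which the propensity score is known.

Let $\cO=\cK\times\{0,1\}\times[0,1]$, and let $\cP$ be the set of laws on $\cO$ with $P(Z=1\mid X)=e_\theta(X)$ for some $\theta\in\Theta_r$ and $PXX^\top\succeq gI_d$. It contains the law of $(X,Z,Y)$ under each member of $\cP_{\rm reg}$. We give $\cP$ the weak topology. Its defining conditions are closed in $(P,\theta)$, and they determine $\theta$ from $P$. Hence $\cP$ is compact and $\xi(P)=(\theta(P),\tau(P))$ is continuous.

\subsection{Balancing Equations and Influence Functions}
For $\xi=(\theta,\tau)$, a scalar $\lambda$, and a continuous function $a$ on $\cK$, define the augmented weighting function \citep[cf.][]{RRZ}
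\[
f_{\lambda,a,\xi}(o)=\lambda\{A_\theta(o)-\tau h_\theta(x)\}+\{z-e_\theta(x)\}a(x).
\]
The second term measures imbalance in $a(X)$. For every $P\in\cP$,
\begin{equation}\label{eq:unbiased}
Pf_{\lambda,a,\xi(P)}=0\qquad\text{for all }(\lambda,a).
\end{equation}
Write $\|f\|_P=(Pf^2)^{1/2}$ and $\osc f=\max_\cO f-\min_\cO f$. We have $a(x)=f(x,1,0)-f(x,0,0)$ and $\lambda w_1\{e_\theta(x)\}=f(x,1,1)-f(x,1,0)$. Thus, for given $\xi$, the function $f$ determines $(\lambda,a)$, and
\begin{equation}\label{eq:coef}
|\lambda|+\|a\|_\infty\le(1+\eta^{-1})\osc f.
\end{equation}

Let $\cH_P$ be the linear space of functions $f=f_{\lambda,a,\xi(P)}$ with $P\partial_\theta f=0$. Their slope is $\ell(f)=-P\partial_\tau f=\lambda Ph_\theta$. The \emph{influence functions} and \emph{balance functions} are, respectively,
\[
\cI_P=\{f\in\cH_P:\ell(f)=1\},\qquad \cN_P=\{f\in\cH_P:\ell(f)=0\}.
\]
Any pair $(\lambda,a)$ yields a member of $\cH_P$ after a linear correction:
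\begin{equation}\label{eq:Pi}
\Pi_P(\lambda,a)=f_{\lambda,\,a+\gamma^\top x,\,\xi(P)},\qquad
\gamma=\big[P\{e_\theta(1-e_\theta)XX^\top\}\big]^{-1}P\partial_\theta f_{\lambda,a,\xi(P)}.
\end{equation}
The inverted matrix is at least $\eta(1-\eta)gI_d$, so $P\mapsto\Pi_P(\lambda,a)$ is continuous in the supremum norm. The least variance and the least range of an influence function are
\[
V_P=\inf_{\psi\in\cI_P}\|\psi\|_P^2,\qquad \omega_P=\inf_{\psi\in\cI_P}\osc\psi .
\]

\subsection{Differential Privacy}
A randomized estimator $T$ is $\epsilon$-DP if $\Pr\{T(D)\in E\}\le\exp(\epsilon)\Pr\{T(D')\in E\}$ for all events $E$ and all databases $D,D'$ that differ in one record. The minimax risk in \eqref{eq:OA} is
\[
R^*_{n,\epsilon}=\inf_{T\text{ is }\epsilon\text{-DP}}\ \sup_{P\in\cP_{\rm reg}}\E_P\{T-\tau(P)\}^2 .
\]
Throughout, $L$ has the Laplace density $\exp(-|t|)/2$ and $N$ is an independent standard normal variable. We use two standard mechanisms. If one record changes a vector by at most $\Delta$ in $\ell_1$ norm, adding independent copies of $\Delta L/\epsilon$ to its coordinates is $\epsilon$-DP \citep{DMNS}. If one record changes $S(\theta)$ by at most $\Delta$ in Euclidean norm for every $\theta$, a draw from the density proportional to $\exp\{-\epsilon\|S(\theta)\|_2/(2\Delta)\}$ on $\Theta$ is $\epsilon$-DP \citep{KNG}.

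\section{Methodologies}\label{sec:method}
\subsection{Overview of the Private Gaussian Problem}
A \emph{frame} at $P$ is a vector $F=(f_0,\dots,f_k)^\top$ of linearly independent functions, with $k\ge0$, $f_0\in\cI_P$ and $f_1,\dots,f_k\in\cN_P$. Let $B_F$ be the convex hull of $\{F(o)-F(o'):o,o'\in\cO\}$. Its support function $c\mapsto\osc(c^\top F)$ vanishes only at zero, so $B_F$ is the unit ball of a norm $|\cdot|_F$. Put $\iota=(1,0,\dots,0)^\top$.

Three facts about the sample mean of $F$ motivate the next definition. It is nearly Gaussian with scale $\sigma=n^{-1/2}$. To first order, an error in $\xi$ shifts it only along $\iota$. One record moves it by at most $1/n$ in $|\cdot|_F$, so that the budget $\epsilon$ corresponds to the scale $b=(n\epsilon)^{-1}$.

\begin{definition}[Private Gaussian value]\label{def:value}
For $b>0$, a $b$-private rule for $F$ is a Markov kernel $Q$ from $\R^{k+1}$ to $\R$ such that, for all $E,u,u',t$,
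\begin{align}
Q(E+t\mid u+t\iota)&=Q(E\mid u),\label{eq:equiv}\\
Q(E\mid u)&\le\exp(|u-u'|_F/b)\,Q(E\mid u').\label{eq:lip}
\end{align}
Its risk at $\sigma\ge0$ is $\E\int t^2Q(dt\mid\sigma G)$, where $G$ is centered Gaussian with covariance $PFF^\top$. The value $\cR_P(\sigma,b)$ is the infimum of this risk over frames and $b$-private rules. We set $\cR_P(\sigma,0)=\lim_{b\downarrow0}\cR_P(\sigma,b)$.
\end{definition}

Rules with $k=0$ are called \emph{additive}, because \eqref{eq:equiv} then says that the output is the input plus independent noise. The noise $b\osc(f_0)L$ is allowed, and Lemma~\ref{lem:direction} shows that no other noise does better. The least risk of an additive rule is therefore
\begin{equation}\label{eq:additive}
\cA_P(\sigma,b)=\inf_{\psi\in\cI_P}\big\{\sigma^2\|\psi\|_P^2+2b^2(\osc\psi)^2\big\}.
\end{equation}
A general rule may also let the law of the noise depend on the observed imbalances $u_1,\dots,u_k$.

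\subsection{Private Point Estimator}
We consider public budgets such that, possibly along a subsequence of sample sizes,
\begin{equation}\label{eq:regime}
t_n=\big\{n^{-1}+(n\epsilon_n)^{-2}\big\}^{1/2}\to0,\qquad
(\sigma_n,b_n):=t_n^{-1}\big(n^{-1/2},(n\epsilon_n)^{-1}\big)\to(\sigma,b).
\end{equation}
The estimator spends $n_0=\lceil nt_n^{1/6}\rceil=o(n)$ records on locating $P$. It then spends the entire budget of the remaining records on one draw from a rule.

The procedure uses a finite public list, constructed in Appendix~\ref{app:upper}. Entry $l$ consists of a reference law $P_l\in\cP$, a vector $q_l$ of continuous functions, a tolerance $\varrho_l$, a frame $F_l$ at $P_l$, and a rule $Q_l$. If $a_{l0},\dots,a_{lk}$ are the coefficient functions of $F_l$, its version at another law $P$ is
\begin{equation}\label{eq:transport}
F_l^P=\big(\Pi_P(1/Ph_\theta,a_{l0}),\ \Pi_P(0,a_{l1}),\dots,\Pi_P(0,a_{lk})\big)^\top .
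\end{equation}

\begin{algorithm}[ht]
\caption{Private one-step estimator}\label{alg}
\begin{algorithmic}[1]
\STATE Let $S(\theta)=n_0^{-1}\sum_{i\le n_0}\{Z_i-e_\theta(X_i)\}X_i$. Draw $\tilde\theta$ from the density on $\Theta$ proportional to $\exp\{-n_0\epsilon_n\|S(\theta)\|_2/(8C_\phi)\}$.
\STATE With budget $\epsilon_n/2$, apply the Laplace mechanism to the averages over $i\le n_0$ of $q_l$, $A_\theta$, $h_\theta$, $\partial_\theta A_\theta$, $\partial_\theta h_\theta$, $e_\theta(1-e_\theta)xx^\top$ and $e_\theta(1-e_\theta)a_{lj}x$, for all $l,j$, at $\theta=\tilde\theta$.
\STATE Select the first $l$ whose released average of $q_l$ is within 2 of $P_lq_l$ in every coordinate. Substitute the releases in \eqref{eq:tau}, \eqref{eq:Pi} and \eqref{eq:transport} to obtain $\tilde\tau$ and $\tilde F$. Return 0 if this is not possible or if $\|\tilde F-F_l\|_\infty>\varrho_l$.
\STATE Compute $u=\{(n-n_0)t_n\}^{-1}\sum_{i>n_0}\tilde F(X_i,Z_i,Y_i)$ and draw $W\sim Q_l(\cdot\mid u)$. Return $\tilde\tau+t_nW$, clipped to $[-1,1]$.
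\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}
\subsubsection{Population Risk and Exact Minimax Optimality}
\begin{theorem}[Exact upper and lower risk bounds]\label{thm:main}
Suppose \eqref{eq:regime} holds. Then $P\mapsto\cR_P(\sigma,b)$ is upper semicontinuous, and the following statements hold.

\textup{(i) Upper bound.} With suitable public lists, Algorithm~\ref{alg} gives one sequence of $\epsilon_n$-DP estimators $\hat\tau_n$ such that, for every nonempty closed $\mathcal C\subseteq\cP$,
\[
\limsup_n\ t_n^{-2}\sup_{P\in\mathcal C}\E_P\{\hat\tau_n-\tau(P)\}^2\le\max_{P\in\mathcal C}\cR_P(\sigma,b).
\]

\textup{(ii) Lower bound.} For every sequence of $\epsilon_n$-DP estimators $T_n$ and every nonempty relatively open $\cU\subseteq\cP$,
\[
\liminf_n\ t_n^{-2}\sup_{P\in\cU}\E_P\{T_n-\tau(P)\}^2\ge\sup_{P\in\cU}\cR_P(\sigma,b).
\]
This remains true if $T_n$ is defined only on records with features in $\phi(\mathcal X)$ and the left supremum is restricted to finitely supported laws on such records.
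\end{theorem}

The proof is in Appendix~\ref{app:main}. Part (ii) places no unbiasedness or regularity condition on $T_n$. Shrinking $\mathcal C$ and $\cU$ around a law $P$ shows that $\cR_P(\sigma,b)$ is the local minimax risk there. Taking both equal to $\cP$ sharpens \eqref{eq:OA}.

\begin{corollary}[Exact minimax risk]\label{cor:global}
As $\min(n,n\epsilon)\to\infty$,
\[
\frac{R^*_{n,\epsilon}}{\max_{P\in\cP}\cR_P\big(n^{-1/2},(n\epsilon)^{-1}\big)}\longrightarrow1 .
\]
In particular, at the critical budget $\epsilon_n=c/\sqrt n$, we have $nR^*_{n,\epsilon_n}\to\max_{P\in\cP}\cR_P(1,1/c)$.
\end{corollary}

\subsubsection{Explicit Bounds on the Privacy Cost}
\begin{theorem}[Evaluation within $\pi/\mathrm e$]\label{thm:bounds}
For every $P\in\cP$ and $\sigma,b\ge0$,
\[
\max\Big[2b^2\omega_P^2,\ \frac{\mathrm e}{\pi}\big\{\cA_P(\sigma,b)-\sigma^2V_P\big\}\Big]
\le\cR_P(\sigma,b)-\sigma^2V_P\le\cA_P(\sigma,b)-\sigma^2V_P .
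\]
In particular, $\cR_P(1,0)=V_P$ and $\cR_P(0,1)=2\omega_P^2$. If one influence function attains both $V_P$ and $\omega_P$, then $\cR_P(\sigma,b)=\sigma^2V_P+2b^2\omega_P^2$.
\end{theorem}

The proof is in Appendix~\ref{app:gauss}. It follows that $nR^*_{n,\epsilon}\to\max_PV_P$ when $\sqrt n\epsilon\to\infty$, and that $(n\epsilon)^2R^*_{n,\epsilon}\to2\max_P\omega_P^2$ when $\sqrt n\epsilon\to0$ and $n\epsilon\to\infty$. Between these regimes, the convex program \eqref{eq:additive} overstates the privacy cost by less than 16\%, whatever the design and the estimand.

\subsubsection{Nonlinear Rules at the Critical Budget}
Suppose that $\cK$ is finite and that each of its points has positive probability under $P$. Then $\cH_P$ has finite dimension, $\|\cdot\|_P$ is a norm on $\cN_P$, and a unique $\psi_\eff\in\cI_P$ attains $V_P$. Define
\[
\omega_\eff=\osc\psi_\eff,\qquad
\nu=\sup_{f\in\cN_P\setminus\{0\}}\frac{\{\omega_\eff-\osc(\psi_\eff-f)\}_+}{\|f\|_P},
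\]
with $\nu=0$ if $\cN_P=\{0\}$. The number $\nu$ is the fastest rate at which a balance function can shorten the range of $\psi_\eff$. If $\nu=0$, then $\omega_\eff=\omega_P$, and Theorem~\ref{thm:bounds} shows that an additive rule is optimal at every budget. The next theorem shows that this is the only such case. Let
\[
\mu_s(x)=\E(L\mid sL+N=x),\qquad \mmse(s)=\E\{L-\mu_s(sL+N)\}^2 .
\]

\begin{theorem}[Value of the nonlinear rule]\label{thm:nonlinear}
If $\nu>0$, there are positive constants $b_0,c_0,C_0$ such that, for $0<b\le b_0$,
\begin{gather}
0\le\cR_P(1,b)-\big\{V_P+b^2\omega_\eff^2\mmse(b\nu)\big\}\le C_0\exp(-c_0/b^2),\label{eq:nonlinear}\\
\cA_P(1,b)=V_P+\frac{2b^2\omega_\eff^2}{1+2b^2\nu^2}\ \ge\ \cR_P(1,b)+c_0b^8 .\label{eq:gap}
\end{gather}
\end{theorem}

The proof is in Appendix~\ref{app:nonlinear}. The rule behind \eqref{eq:nonlinear} uses the frame $(\psi_\eff,f)$, where $f$ is the unit balance function in the direction attaining $\nu$. With $s=b\nu$, it returns
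\begin{equation}\label{eq:rule}
u_0+b\,\omega_\eff\{L-\bar\mu_s(u_1+sL)\},
\end{equation}
where $\bar\mu_s$ equals $\mu_s$ on $|x|\le1/(2s)$ and follows its tangent lines outside. The same Laplace draw perturbs the effect estimate and the imbalance, and the noisy imbalance is used to remove part of the noise. This is a truncated Pitman estimator. Only the combination \eqref{eq:rule} is released. Replacing $\mu_s$ by the best linear predictor gives the best additive rule, and the improvement comes from the fact that $L$ is not Gaussian.

\begin{corollary}[Additive rules can miss the minimax constant]\label{cor:strict}
Consider the ATT with $d=1$, $\cK=\{-1,2\}$, $\Theta=[-1,1]$ and $g=1/2$. There are $r_0<1$ and $c_1<\infty$ such that, for all $r\in(r_0,1)$ and $c>c_1$,
\[
\lim_{n\to\infty}nR^*_{n,c/\sqrt n}<\sup_{P\in\cP}\cA_P(1,1/c).
\]
\end{corollary}

\section{Examples}\label{sec:examples}
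\subsection{Average Treatment Effect}
Let $\eta_r$ be the smallest value of $\min\{e_\theta(x),1-e_\theta(x)\}$ over $\theta\in\Theta_r$ and $x\in\cK$.

\begin{proposition}[Closed forms]\label{prop:ate}
For the ATE and every design, as $\min(n,n\epsilon)\to\infty$,
\[
R^*_{n,\epsilon}\le\{1+o(1)\}\Big\{\frac1{4\eta_r(1-\eta_r)n}+\frac8{(\eta_rn\epsilon)^2}\Big\}.
\]
Suppose the features are the indicators of $d\ge3$ strata, $\Theta$ is a centered coordinate cube, $g<1/d$ and $\eta_r\le0.4$. Then
\[
R^*_{n,\epsilon}=\{1+o(1)\}\max_{0\le t\le1}\Big\{\frac{1-2gt^2}{4\eta_r(1-\eta_r)n}+\frac{2(1+t)^2}{(\eta_rn\epsilon)^2}\Big\}.
\]
\end{proposition}

Letting $g\downarrow0$ shows that neither constant in the first bound can be lowered. The least favorable law changes with the budget. Under weak privacy all outcomes are nearly fair coins. Under strong privacy two rare strata have opposite deterministic outcomes.

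\subsection{Comparison with Oracle Budget Allocation}
Under the conditions of Theorem~3.3 of \citet{OA}, the error of their estimator, divided by $t_n$, has a centered limit law with variance $\sigma^2\|\psi_{\rm OA}\|_P^2+b^2C_{\rm OA}$. Here $\psi_{\rm OA}$ is its influence function, and $C_{\rm OA}$ depends on how the budget is divided among five releases.

\begin{proposition}[Gap under any allocation]\label{prop:OA}
For every such division, this variance is at least $\cR_P(\sigma,b)+b^2C_{\rm OA}/2$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:examples}. At least half of the privacy variance is thus avoidable, and the loss can be much larger. The allocation study in Section~4.4 of that paper concerns the ATE with treatment log odds $-0.1+0.6x$ for $|x|\le1$, and it reports $C_{\rm OA}=5{,}376$ at the oracle division. At the same law, inequality \eqref{eq:atelocal} below gives
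\[
\cR_P(\sigma,b)\le\sigma^2V_P+8\{1+\exp(0.7)\}^2b^2\le\sigma^2V_P+73\,b^2 .
\]

\section{Concluding Remarks}
We have identified the exact first-order minimax risk of weighted treatment effect estimation under pure DP, at every budget that permits uniform consistency. At the critical budget, the balance equations implied by the propensity model can be used to remove privacy noise, and their best use is nonlinear. For practice, Theorem~\ref{thm:bounds} shows that a well chosen influence function with one Laplace draw is nearly optimal.

Several questions remain. We have no closed form for $\cR_P$ covering all designs and budgets, and we do not claim that $\pi/\mathrm e$ is the best constant. The public list in Algorithm~\ref{alg} comes from compactness, so we provide neither a running time bound nor a rate for the $o(1)$ term. Exact constants in growing dimension are also outside our analysis.

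\clearpage
\appendix
\begin{center}\Large\bfseries Supplementary material\end{center}

\section{Supporting bounds for the Gaussian problem}\label{app:gauss}

\begin{lemma}[Scaling and comparison]\label{lem:compare}
\textup{(a)} The function $\cR_P$ is homogeneous of degree two, nondecreasing in each argument, and right-continuous in $b$.

\textup{(b)} Let $F,F'$ be frames of equal length at $P,P'$, possibly on different record spaces. Suppose that, for some $\kappa>0$ and all $c$,
\[
\osc(c^\top F)\le\kappa\osc(c^\top F'),\qquad\|c^\top F\|_P\le\kappa\|c^\top F'\|_{P'}.
\]
Then each $b$-private rule for $F'$ yields a $b$-private rule for $F$ with $\kappa^2$ times its risk.
\end{lemma}

\begin{proof}
Rescaling the input and output proves homogeneity. Increasing $b$ strengthens \eqref{eq:lip}. Adding independent Gaussian noise to the input preserves \eqref{eq:equiv} and \eqref{eq:lip}, which gives monotonicity in $\sigma$. Hence $\cR_P(\sigma,\kappa b)\le\kappa^2\cR_P(\sigma,b)$ for $\kappa>1$. This proves right-continuity at $b>0$, and at $b=0$ it holds by definition.

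For (b), the hypotheses give $|\cdot|_{F'}\le\kappa|\cdot|_F$ and $\Sigma\preceq\kappa^2\Sigma'$ for the two covariance matrices. Add Gaussian noise with covariance $\sigma^2(\kappa^2\Sigma'-\Sigma)$ to the input, divide by $\kappa$, apply the given rule, and multiply the output by $\kappa$.
\end{proof}

The next lemma is a version of the results of \citet{Ghosh} and \citet{Fernandes}. We prove it because we need unbounded priors. The proof combines the threshold representation of squared error \citep{Ehm} with the comparison of private tests used by \citet{AS}.

\begin{lemma}[Optimality of Laplace noise on a line]\label{lem:univ}
Let $\E S^2<\infty$, and let $T$ be drawn given $S$ from a kernel satisfying $Q(\cdot\mid s)\le\exp(|s-s'|)Q(\cdot\mid s')$ for all real $s,s'$. If $L$ is independent of $S$, then $\E(T-S)^2\ge\E\Var(S\mid S+L)$.
\end{lemma}

\begin{proof}
Put $\hat S=\E(S\mid S+L)$. We have
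\[
(t-s)^2=2\int\big[(s-a)_+-(s-a)1\{t>a\}\big]\,da,
\]
with a nonnegative integrand. It therefore suffices to show, for each $a$, that
\begin{equation}\label{eq:threshold}
\E[(S-a)1\{T>a\}]\le\E(\hat S-a)_+=\E[(S-a)1\{\hat S>a\}].
\end{equation}
Let $p(s)=Q((a,\infty)\mid s)$. The claim is immediate if $p\equiv0$ or $p\equiv1$. Otherwise $\log p$ and $\log(1-p)$ are 1-Lipschitz, so $|p'|\le\min(p,1-p)$ almost everywhere. The distribution function $\Phi_L$ of $L$ satisfies $\Phi_L'=\min(\Phi_L,1-\Phi_L)$, so $\Phi_L^{-1}\circ p$ is 1-Lipschitz. Choose $a'$ with $\Phi_L(a-a')=p(a)$. Then $\Phi_L(s-a')=\Pr(s+L>a')$ is at least $p(s)$ for $s\ge a$ and at most $p(s)$ for $s\le a$. The left side of \eqref{eq:threshold} is therefore at most
\[
\E[(S-a)1\{S+L>a'\}]=\E[(\hat S-a)1\{S+L>a'\}]\le\E(\hat S-a)_+.\qedhere
\]
\end{proof}

\begin{lemma}[Laplace signal in Gaussian noise]\label{lem:mmse}
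The function $\mmse$ is continuous and nonincreasing on $[0,\infty)$, with $\mmse(0)=2$. For an absolute constant $c>0$,
\[
\mmse(s)\ge\frac{\mathrm e}\pi\cdot\frac2{1+2s^2}\quad(s\ge0),\qquad
\mmse(s)\le\frac2{1+2s^2}-cs^6\quad(0\le s\le1).
\]
\end{lemma}

\begin{proof}
Write $D=sL+N$. Monotonicity follows by adding noise to $D$. Given $D=x$, the density of $L$ is proportional to
\begin{equation}\label{eq:posterior}
\exp(-|t|+sxt-s^2t^2/2).
\end{equation}
Thus $\mu_s(x)$ is jointly continuous. Together with $\E\mu_s(D)^4\le\E L^4$, this proves continuity of $\mmse$.

The lower bound is Shannon's entropy argument \citep{Cover}. Let $\mathsf H$ denote differential entropy. Since Gaussian laws maximize entropy at a given variance,
\[
\tfrac12\log\{2\pi\mathrm e\,\mmse(s)\}\ge\mathsf H(L\mid D)=\mathsf H(L)+\mathsf H(N)-\mathsf H(D)\ge\log(2\mathrm e)-\tfrac12\log(1+2s^2).
\]

For the upper bound, the residual $R=L-2sD/(1+2s^2)$ has variance $2/(1+2s^2)$ and is uncorrelated with $D$. The fourth cumulant of $L$ is 12, so $\E RD^3=12s^3/(1+2s^2)$. Regressing $R$ on $D^3$ lowers the squared error by $(\E RD^3)^2/\E D^6\ge cs^6$.
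\end{proof}

\begin{lemma}[Directional lower bound]\label{lem:direction}
Let $\mathcal F$ be the span of a frame $F$, and let $\psi_F$ minimize $\|\cdot\|_P$ on $\mathcal F\cap\cI_P$. Suppose that $s\ge0$ and a linear functional $\Lambda$ on $\mathcal F$ satisfy
\[
|\Lambda(f)|\le\osc f\quad(f\in\mathcal F),\qquad
b|\Lambda(f)|\le s\sigma\|f\|_P\quad(f\in\mathcal F\cap\cN_P).
\]
Then every $b$-private rule for $F$ has risk at least $\sigma^2\|\psi_F\|_P^2+b^2\Lambda(\psi_F)^2\mmse(s)$.
\end{lemma}

\begin{proof}
Replacing $f_0$ by $\psi_F$ is an invertible linear change of coordinates that fixes $\iota$, so assume $f_0=\psi_F$. The coordinate $U_0$ of the input $U=\sigma G$ is then independent of $U_{1:k}$. By \eqref{eq:equiv}, the output is $T=U_0+W$, where the conditional law of $W$ depends only on $U_{1:k}$. The risk is $\sigma^2\|\psi_F\|_P^2+\E W^2$. Moreover, $\E W^2$ does not change if we replace $U_0$ by an independent centered normal variable of variance $\varsigma^2$, as we now do.

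The vector $v=(\Lambda(f_j))_{j=0}^k$ satisfies $c^\top v\le\osc(c^\top F)$ for all $c$, so $v\in B_F$. We may assume $v_0\ne0$. Write $U=U'+bSv$ with $S=U_0/(bv_0)$. Conditionally on $U'$, \eqref{eq:lip} allows us to apply Lemma~\ref{lem:univ} to $S$ and $T/(bv_0)$. Hence
\[
\E W^2\ge b^2v_0^2\,\E\Var(S\mid U',S+L)=b^2v_0^2\,\E\Var(L\mid U+bLv).
\]
By the second hypothesis, $bv$ lies in the range of the covariance of $U$ and has Mahalanobis length $s'\le(s^2+b^2v_0^2/\varsigma^2)^{1/2}$. Observing $U+bLv$ is thus equivalent to observing $s'L+N$. Let $\varsigma\to\infty$ and apply Lemma~\ref{lem:mmse}.
\end{proof}

For $k=0$, the choice $\Lambda=\osc(f_0)\ell$ and $s=0$ justifies \eqref{eq:additive}.

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
Since $\cA_P(\sigma,b)\downarrow\sigma^2V_P$ as $b\downarrow0$, it suffices to treat $b>0$. Additive rules give the upper bound. Lemma~\ref{lem:direction} with $\Lambda=\omega_P\ell$ and $s=0$ gives $\cR_P\ge\sigma^2V_P+2b^2\omega_P^2$. This also settles the case $\sigma=0$.

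Let $\sigma>0$ and fix a frame. Let $\psi_*=\psi_F+f_*$ minimize $\Psi(\psi)=\sigma^2\|\psi\|_P^2+2b^2(\osc\psi)^2$ on $\mathcal F\cap\cI_P$, and put $\omega_*=\osc\psi_*>0$. The optimality condition provides a subgradient $\Lambda$ of $\osc$ at $\psi_*$ with
\[
|\Lambda|\le\osc,\qquad\Lambda(\psi_*)=\omega_*,\qquad
\sigma^2P(f_*f)+2b^2\omega_*\Lambda(f)=0\quad(f\in\mathcal F\cap\cN_P).
\]
Here we used that $\psi_F$ is orthogonal to $\mathcal F\cap\cN_P$. Lemma~\ref{lem:direction} therefore applies with $s=\sigma\|f_*\|_P/(2b\omega_*)$, and $\Lambda(\psi_F)=\omega_*-\Lambda(f_*)=\omega_*(1+2s^2)$. Consequently
\[
\frac{2b^2\Lambda(\psi_F)^2}{1+2s^2}=2b^2\omega_*^2+\sigma^2\|f_*\|_P^2=\Psi(\psi_*)-\sigma^2\|\psi_F\|_P^2 .
\]
By Lemma~\ref{lem:mmse}, the risk is at least
\[
(1-\mathrm e/\pi)\sigma^2\|\psi_F\|_P^2+(\mathrm e/\pi)\Psi(\psi_*)\ge(1-\mathrm e/\pi)\sigma^2V_P+(\mathrm e/\pi)\cA_P(\sigma,b).
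\]
In each of the remaining assertions, the upper bound equals the first lower bound.
\end{proof}

\section{Proofs of exact minimax optimality}\label{app:main}
\subsection{Uniform Population Risk}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and of upper semicontinuity]
Fix a metric for the weak topology and a number $\delta>0$. We abbreviate $\cR_P(\sigma,b)$ to $\cR_P$.

\medskip\noindent\textbf{The public list.}
Given $P_*\in\cP$, Lemma~\ref{lem:compare}(a) provides $b'>b$, a frame $F$ at $P_*$, and a $b'$-private rule $Q$ with risk below $\cR_{P_*}+\delta$. Put $K(u)=\int t^2Q(dt\mid u)$. By \eqref{eq:lip}, $K(u)\le\exp(|u-u'|_F/b')K(u')$. Thus $K$ is finite and continuous, with at most exponential growth.

Define $F^P$ as in \eqref{eq:transport}. It is continuous in $P$ and equals $F$ at $P_*$. Let $G^P$ be centered Gaussian with covariance $P\{F^P(F^P)^\top\}$. By dominated convergence, $P\mapsto\E K(\sigma G^P)$ is continuous on $\cP$.

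Choose $\kappa>1$ with $\kappa b<b'$. Then choose $\varrho>0$ so small that any $\tilde F$ with $\|\tilde F-F\|_\infty\le\varrho$ has linearly independent components and satisfies
\begin{equation}\label{eq:increment}
|\tilde F(o)-\tilde F(o')|_F\le\kappa\qquad(o,o'\in\cO).
\end{equation}
By the definition of the weak topology, there is a finite vector $q$ of continuous functions such that $\cU_*=\{P\in\cP:\|Pq-P_*q\|_\infty<3\}$ has diameter at most $\delta$ and
\begin{equation}\label{eq:neighborhood}
\|F^P-F\|_\infty<\varrho/2,\qquad\E K(\sigma G^P)<\cR_{P_*}+\delta\qquad(P\in\cU_*).
\end{equation}
For $P\in\cU_*$, the vector $F^P$ is a frame at $P$, and \eqref{eq:increment} shows that $Q$ is $(b'/\kappa)$-private for it. Hence $\cR_P<\cR_{P_*}+\delta$, which proves upper semicontinuity.

Finitely many of the smaller sets $\{P:\|Pq-P_*q\|_\infty<1\}$ cover $\cP$. Their centers and associated objects, indexed by $l$, form the list. Constants below may depend on the list but not on $P$ or $n$.

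\medskip\noindent\textbf{Privacy.}
The score $S$ has sensitivity $2C_\phi/n_0$, so Steps 1 and 2 are jointly $\epsilon_n$-DP. With respect to the first $n_0$ records, the later steps are post-processing. Now change a record with index above $n_0$, and fix the pilot output. By \eqref{eq:increment} and \eqref{eq:lip}, the log probability of any output event changes by at most
\[
\frac{\kappa_l}{(n-n_0)t_nb_l'}=\epsilon_n\cdot\frac{\kappa_lb_n}{b_l'}\cdot\frac n{n-n_0}.
\]
This is at most $\epsilon_n$ for all $l$ once $n$ exceeds a public threshold. Below the threshold we return 0.

\medskip\noindent\textbf{Accuracy of the pilot.}
Put $\zeta=t_n^{2/3}$, so that $n_0\zeta^2\ge t_n^{-1/2}$ and $n_0\epsilon_n\zeta\ge t_n^{-1/6}$. Let $\theta_0=\theta(P)$ and $g_0=\eta(1-\eta)g/2$. By Hoeffding's inequality, outside an event of probability $C\exp(-cn_0\zeta^2)$, the pilot Gram matrix is at least $gI_d/2$ and $\|S(\theta_0)\|_2\le g_0\zeta/4$. Then $g_0I_d\preceq-\partial_\theta S\preceq C_\phi^2I_d$ on $\Theta$. It follows that $\|S(\theta)\|_2\ge3g_0\zeta/4$ when $\|\theta-\theta_0\|_2\ge\zeta$, whereas $\|S(\theta)\|_2\le g_0\zeta/2$ on a ball of radius $c\zeta$ in $\Theta$. The conditional probability of $\|\tilde\theta-\theta_0\|_2\ge\zeta$ is therefore at most $C\zeta^{-d}\exp(-cn_0\epsilon_n\zeta)$.

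The finitely many functions in Step 2 are bounded and Lipschitz in $\theta$. Apply Hoeffding's inequality at $\theta_0$ and the Laplace tail bound. With probability $1-o(t_n^2)$, uniformly in $P$, every release is within $C\zeta$ of its population value at $\theta_0$. Call such a pilot output good.

For a good output and large $n$, Step 3 selects an $l$ with $P\in\cU_l$. The estimate $\tilde\xi=(\tilde\theta,\tilde\tau)$ and the estimated coefficients $\lambda,\gamma$ have error $O(\zeta)$. Thus $\|\tilde F-F_l^P\|_\infty=O(\zeta)$, and the tolerance check is passed. Identity \eqref{eq:unbiased} holds for the estimated coefficients as well. A Taylor expansion in $\xi$ alone therefore gives
\begin{equation}\label{eq:onestep}
P\tilde F=\{P\partial_\xi F_l^P+O(\zeta)\}\{\tilde\xi-\xi(P)\}+O(\zeta^2)=\{\tau(P)-\tilde\tau\}\iota+O(t_n^{4/3}).
\end{equation}

\medskip\noindent\textbf{Risk.}
The squared error is at most 4, so pilot outputs that are not good contribute $o(t_n^2)$. Condition on a good output. Clipping cannot increase the error. By \eqref{eq:equiv} and \eqref{eq:onestep}, the conditional risk divided by $t_n^2$ is at most $\E K_l(u')$, where
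\[
u'=u-\frac{\tau(P)-\tilde\tau}{t_n}\,\iota
=\frac1{(n-n_0)t_n}\sum_{i>n_0}\{\tilde F(X_i,Z_i,Y_i)-P\tilde F\}+O(t_n^{1/3}).
\]
Take any sequence of laws and good outputs. Along a subsequence, $l$ is constant and the laws converge to some $P$ in the closure of $\cU_l$. The Lindeberg theorem shows that $u'$ converges in law to $\sigma G^P$. Since $t_n\ge n^{-1/2}$, Hoeffding's lemma bounds each exponential moment of $u'$ uniformly. Hence $\E K_l(u')\to\E K_l(\sigma G^P)$, which is at most $\cR_{P_l}+\delta$ by \eqref{eq:neighborhood} and continuity.

Thus, for all large $n$ and all $P$, the normalized risk is at most $2\delta$ plus the supremum of $\cR_{P'}$ over laws $P'$ within distance $\delta$ of $P$. Use the list for $\delta=1/j$ when $n_j\le n<n_{j+1}$, where $n_j$ increases fast enough for this bound and the privacy bound to hold. By upper semicontinuity and compactness, the supremum over the $\delta$-neighborhood of $\mathcal C$ decreases to $\max_{\mathcal C}\cR_P$ as $\delta\downarrow0$.
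\end{proof}

\subsection{A Matching Lower Bound}
We first reduce to a finite record space $\cO'=\mathcal S\times\{0,1\}\times\mathcal Y$, where $\mathcal S\subseteq\phi(\mathcal X)$ and $\{0,1\}\subseteq\mathcal Y\subset[0,1]$. Call $P'\in\cP$ an \emph{interior finite law} if its support is such a set, $\theta(P')$ is interior to $\Theta_r$, and $P'XX^\top\succ gI_d$. Write $\cH'_{P'}$, $\cN'_{P'}$, $V'_{P'}$ and $\cR'_{P'}$ for the objects defined with $\cO'$ in place of $\cO$.

\begin{lemma}[Discretization]\label{lem:discrete}
For every $P\in\cP$, there are interior finite laws $P'=P'_\delta$ converging to $P$ as $\delta\downarrow0$ such that $\cR_P(\sigma,b)\le(1+C\sqrt\delta)^2\,\cR'_{P'}(\sigma,b)$ for all $\sigma,b\ge0$. The constant $C$ does not depend on $\delta$.
\end{lemma}

\begin{proof}
By Assumption~\ref{ass}, some finitely supported law $\mu$ on $\phi(\mathcal X)$ has Gram matrix at least $(g+g_1)I_d$ with $g_1>0$. Let $\mathcal S\subseteq\phi(\mathcal X)$ be a finite set containing its support such that the open balls of radius $\delta^3$ around $\mathcal S$ cover $\cK$. Take a continuous partition of unity $(\chi_s)_{s\in\mathcal S}$ subordinate to these balls, with $\chi_s(s)=1$. Let $\mathcal Y$ be an equally spaced grid of mesh at most $\delta$ containing 0 and 1.

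Round $O=(X,Z,Y)\sim P$ to $\hat O=(\hat X,Z,\hat Y)$, where $\hat X=s$ with probability $\chi_s(X)$ and $\hat Y$ is a nearest grid point. Let $\hat P$ be the law of $\hat O$. Choose an interior point $\theta'$ of the convex set $\Theta_r$ within $\delta$ of $\theta=\theta(P)$. Define $P'$ by the propensity score $e_{\theta'}$ and
\begin{align*}
P'_X&=(1-\delta^2)\hat P_X+\delta^2\{(1-\delta)\mu+\delta\,\mathrm{Unif}(\mathcal S)\},\\
P'_{Y\mid X,Z}&=(1-\delta)\hat P_{Y\mid X,Z}+\delta\,\mathrm{Unif}(\mathcal Y),
\end{align*}
using any version of the conditional law on null cells. The Gram matrix is at least $\{g+g_1\delta^2-O(\delta^3)\}I_d$, so $P'$ is an interior finite law for small $\delta$. Since $\hat P(Z=1\mid X=s)=e_{\theta'}(s)+O(\delta)$ and $d\hat P_X/dP'_X\le(1-\delta^2)^{-1}$, we have
\begin{equation}\label{eq:density}
\hat P\le(1+C\delta)P',\qquad\|d\hat P_X/dP'_X-1\|_{P'}\le C\delta .
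\end{equation}
In particular, $P'$ and $P$ differ by $O(\delta)$ on Lipschitz functions. So $P'\to P$, and $\xi'=\xi(P')$ is within $O(\delta)$ of $\xi=\xi(P)$.

For $f=f_{\lambda,a,\xi'}\in\cH'_{P'}$, define
\[
\bar\lambda=\lambda\,P'h_{\theta'}/Ph_\theta,\qquad\bar a=\sum_s a(s)\chi_s,\qquad\mathcal Ef=\Pi_P(\bar\lambda,\bar a).
\]
The map $\mathcal E$ is linear and preserves the slope. To bound its correction $\gamma$ in \eqref{eq:Pi}, write
\[
P\partial_\theta f_{\bar\lambda,\bar a,\xi}=\bar\lambda\,P\partial_\theta(A_\theta-\tau h_\theta)-\E\big[e_\theta(X)\{1-e_\theta(X)\}X\,a(\hat X)\big].
\]
The first term is within $C\delta|\lambda|$ of its counterpart under $P'$. By \eqref{eq:density} and the Cauchy--Schwarz inequality, the second is within $C\delta\|a\|_{P'}$ of its counterpart. These counterparts cancel because $f\in\cH'_{P'}$. Hence $\|\gamma\|_2\le C\delta(|\lambda|+\|a\|_{P'})$, and for every $o\in\cO$,
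\begin{equation}\label{eq:extension}
\big|\mathcal Ef(o)-\E\{f(\hat O)\mid O=o\}\big|\le C\delta\Big\{|\lambda|+\|a\|_{P'}+\sum_s\chi_s(x)|a(s)|\Big\}.
\end{equation}

By \eqref{eq:coef}, the right side is at most $C\delta\osc f$. Thus $\osc\mathcal Ef\le(1+C\delta)\osc f$. Rounding fixes each point of $\cO'$, so the same bound shows that $\mathcal E$ is injective for small $\delta$.

Under $P'$, the conditional variance of $Y$ given $(X,Z)$ is at least $\delta/12$. Therefore $|\lambda|\le C\delta^{-1/2}\|f\|_{P'}$. Overlap gives $\|a\|_{P'}\le C(\|f\|_{P'}+|\lambda|)$. Jensen's inequality, \eqref{eq:density} and \eqref{eq:extension} now yield $\|\mathcal Ef\|_P\le(1+C\sqrt\delta)\|f\|_{P'}$. So $\mathcal E$ maps frames to frames, and Lemma~\ref{lem:compare}(b) applies. The case $b=0$ follows by taking limits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $R$ be the limit inferior in the statement, with the restricted supremum. We may assume that $R<\infty$ and pass to a subsequence along which it is a limit. By Lemma~\ref{lem:discrete}, it suffices to prove $R\ge\cR'_P(\sigma,b)$ for each interior finite law $P\in\cU$.

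\medskip\noindent\textbf{The tangent space.}
Let $\mathcal V$ be the space of signed measures of total mass zero on $\cO'$, with norm $|v|=\frac12\sum_o|v(o)|$. Parametrize the model on $\cO'$ by the covariate probabilities, $\theta$, and the conditional outcome probabilities. All parameters near those of $P$ give laws in $\cU$. Since $\mathcal S$ spans $\R^d$, the parametrization has injective derivative. Its tangent space $\cT\subseteq\mathcal V$ therefore has codimension $|\mathcal S|-d$, which is also the dimension of $\cN'_P$.

Let $\dot\tau$ be the derivative of $\tau$ on $\cT$. Differentiating \eqref{eq:unbiased} along a path with tangent $w$ gives $wf=\ell(f)\dot\tau(w)$ for $f\in\cH'_P$. Choose a frame $F$ spanning $\cH'_P$. Comparing dimensions yields
\begin{equation}\label{eq:tangent}
\cT=\{w\in\mathcal V:wF\in\R\iota\},\qquad wF=\dot\tau(w)\iota\quad(w\in\cT).
\end{equation}
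The map $v\mapsto vF$ takes the unit ball of $\mathcal V$ onto $B_F$, where $B_F$ is now formed over $\cO'$.

Suppose first that $b=0$, so $\sigma=1$. The local asymptotic minimax theorem \citep[Theorem~8.11]{vdV} states that, in a smooth parametric model with nonsingular Fisher information, the limit inferior of $n$ times the maximal squared error risk over any neighborhood is at least the Cram\'er--Rao bound. By \eqref{eq:tangent}, this bound is the squared $L_2(P)$ distance from $f_0$ to $\cN'_P$. It equals $V'_P\ge\cR'_P(1,0)$, as required. From now on, let $b>0$.

\medskip\noindent\textbf{The limiting kernel.}
Randomly permuting the records changes neither the privacy guarantee nor the risk. We may thus assume that the law of $T_n$ depends only on the empirical measure $\mathbb P_n$. Let $Q_n(\cdot\mid v)$ be the law of $\{T_n-\tau(P)\}/t_n$ when $\mathbb P_n=P+t_nv$. Two possible values $v,v'$ arise from databases that differ in $nt_n|v-v'|$ records. Iterating the privacy inequality gives
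\begin{equation}\label{eq:group}
Q_n(\cdot\mid v)\le\exp(|v-v'|/b_n)\,Q_n(\cdot\mid v').
\end{equation}

Every $v\in\mathcal V$ is a limit of possible values, because $t_n\to0$, $nt_n\to\infty$, and $P$ has full support on $\cO'$. Regard the $Q_n$ as laws on the compact space $[-\infty,\infty]$. By \eqref{eq:group} they are equicontinuous in total variation. A diagonal argument over a countable dense subset of $\mathcal V$ gives a subsequence and a kernel $Q$ such that $Q_n(\cdot\mid v_n)\to Q(\cdot\mid v)$ weakly whenever $v_n\to v$. Testing against nonnegative continuous functions shows that $Q$ satisfies \eqref{eq:group} with $b$ in place of $b_n$.

For $w\in\cT$, choose laws $P_n=P+t_nw+o(t_n)$ in $\cU$, supported on $\cO'$. Under $P_n$, the vector $(\mathbb P_n-P)/t_n$ converges in law to $w+\sigma\mathbb G$, where $\mathbb G$ is centered Gaussian with the multinomial covariance of $P$. Also $\{\tau(P_n)-\tau(P)\}/t_n\to\dot\tau(w)$. The extended continuous mapping theorem and the portmanteau theorem give
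\begin{equation}\label{eq:limitrisk}
\E\int\{t-\dot\tau(w)\}^2\,Q(dt\mid w+\sigma\mathbb G)\le R\qquad(w\in\cT).
\end{equation}

\medskip\noindent\textbf{Averaging over translations.}
We now apply the Hunt--Stein argument. Define $Q^w(E\mid v)=Q(E+\dot\tau(w)\mid v+w)$, and let $\bar Q_j$ be the average of $Q^w$ over the ball of radius $j$ in $\cT$. Each $\bar Q_j$ satisfies \eqref{eq:group} with constant $b$. By \eqref{eq:limitrisk}, it also satisfies $\E\int t^2\bar Q_j(dt\mid\sigma\mathbb G)\le R$. Extract a pointwise weak limit $\bar Q$ as before. It inherits both properties, the second by Fatou's lemma. Together they imply that $\bar Q(\cdot\mid v)$ has no mass at $\pm\infty$ for any $v$.

For fixed $w\in\cT$, the symmetric difference between the ball of radius $j$ and its translate by $w$ has vanishing relative volume. Hence $\bar Q^w=\bar Q$. By \eqref{eq:tangent}, the law $\bar Q(\cdot\mid v)$ then depends only on $u=vF$ and satisfies \eqref{eq:equiv}. It satisfies \eqref{eq:lip} because $|u|_F=\min\{|v|:vF=u\}$. Finally, $\mathbb GF$ has covariance $PFF^\top$. Thus $\bar Q$ is a $b$-private rule with risk at most $R$.
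\end{proof}

\subsection{Minimax Comparison}
\begin{proof}[Proof of Corollary~\ref{cor:global}]
Write $\cR=\max_P\cR_P$. Algorithm~\ref{alg} can be run on the feature vectors under any law in $\cP_{\rm reg}$. Conversely, each finitely supported law in part (ii) arises from $\cP_{\rm reg}$: choose one covariate value for each feature vector, and draw $Y(z)$ from $P(\cdot\mid X,Z=z)$ independently of treatment given $X$. Theorem~\ref{thm:main} therefore gives $R^*_{n,\epsilon_n}/t_n^2\to\cR(\sigma,b)$ along every sequence satisfying \eqref{eq:regime}.

Every point of the quarter circle $\{\sigma,b\ge0:\sigma^2+b^2=1\}$ is the limit in \eqref{eq:regime} for some sequence. Given points $p_j\to p$ on it, choose $(n_j,\epsilon_j)$ with $n_j$ increasing, $t_{n_j}\le1/j$, normalized scales within $1/j$ of $p_j$, and normalized minimax risk within $1/j$ of $\cR(p_j)$. Applying the limit to this sequence shows that $\cR(p_j)\to\cR(p)$. So $\cR$ is continuous on the quarter circle, and it is positive there by \eqref{eq:OA}.

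Any sequence with $\min(n,n\epsilon)\to\infty$ has a subsequence satisfying \eqref{eq:regime}. By homogeneity, the ratio in the statement is $R^*_{n,\epsilon_n}/\{t_n^2\cR(\sigma_n,b_n)\}$, which tends to one along that subsequence.
\end{proof}

\section{Proofs for the nonlinear rule}\label{app:nonlinear}

\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
Write $\omega=\omega_\eff$ and $s=b\nu$, and assume $s\le1$. Functions in $\cH_P$ are affine in $y$, so $\osc$ is a maximum of finitely many linear functionals. Let $\mathcal D$ be its subdifferential at $\psi_\eff$. Then
\[
\osc(\psi_\eff-f)\ge\omega-\min_{\Lambda\in\mathcal D}\Lambda(f),
\]
with equality for small $f$. By the minimax theorem, with $f$ ranging over $\cN_P$,
\[
\nu=\max_{\|f\|_P\le1}\min_{\Lambda\in\mathcal D}\Lambda(f)=\min_{\Lambda\in\mathcal D}\max_{\|f\|_P\le1}\Lambda(f).
\]
Fix an optimal $f$ and an optimal $\Lambda$. Then $\|f\|_P=1$, and for some $p_0>0$,
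\begin{equation}\label{eq:affine}
\osc(\psi_\eff-pf)=\omega-p\nu\qquad(0\le p\le p_0).
\end{equation}

\medskip\noindent\textbf{Lower bound.}
Any frame can be extended to span $\cH_P$, and a rule remains $b$-private if it ignores the new coordinates. Since $\Lambda(\psi_\eff)=\omega$, Lemma~\ref{lem:direction} gives the left inequality in \eqref{eq:nonlinear}.

\medskip\noindent\textbf{Privacy of the rule \eqref{eq:rule}.}
Differentiating \eqref{eq:posterior} shows that $\mu_s'/s$ and $\mu_s''/s^2$ are the second and third posterior cumulants. They are continuous functions of $(sx,s^2)$ on the compact set $[-1/2,1/2]\times[0,1]$, and the second cumulant is positive. Thus $\bar\mu_s'$ is Lipschitz, and for absolute constants,
\begin{equation}\label{eq:derivatives}
cs\le\bar\mu_s'\le Cs,\qquad|\bar\mu_s''|\le Cs^2\quad\text{almost everywhere}.
\end{equation}

The rule clearly satisfies \eqref{eq:equiv}. For small $b$, its output is an increasing bijection of $L$. Let $l=l(t,u)$ be the value of $L$ that produces the output $t$, and put $x=u_1+sl$. The output density is
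\[
q(t\mid u)=\frac{\exp(-|l|)}{2b\omega\{1-s\bar\mu_s'(x)\}} .
\]
Its logarithm is locally Lipschitz in $u$. With $p=b\omega\bar\mu_s'(x)$, implicit differentiation at fixed $t$ gives
\[
\nabla_ul=-\frac{(1,-p)}{b(\omega-p\nu)},\qquad\nabla_ux=\frac{(-\nu,\omega)}{\omega-p\nu}.
\]
Put $\varkappa=\sgn(l)\,bs\,\bar\mu_s''(x)/\{1-s\bar\mu_s'(x)\}$. Then, for almost every $u$,
\[
\nabla_u\log q=\frac{\sgn(l)}{b(\omega-p\nu)}\,\big(1-\varkappa\nu,\ -(p-\varkappa\omega)\big).
\]
By \eqref{eq:derivatives}, $p$ is positive and of exact order $b^2$, while $\varkappa=O(b^4)$. For small $b$, the ratio $(p-\varkappa\omega)/(1-\varkappa\nu)$ therefore lies in $[0,p_0]$. By \eqref{eq:affine},
\[
\osc\{(1-\varkappa\nu)\psi_\eff-(p-\varkappa\omega)f\}=(1-\varkappa\nu)\omega-(p-\varkappa\omega)\nu=\omega-p\nu .
\]
The norm dual to $|\cdot|_F$ is $c\mapsto\osc(c^\top F)$. Hence $\nabla_u\log q$ has dual norm exactly $1/b$, which proves \eqref{eq:lip}.

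\medskip\noindent\textbf{Risk of the rule.}
The inputs $G_0$ and $G_1$ are independent with variances $V_P$ and 1. With $D=sL+N$, the risk is
\[
V_P+b^2\omega^2\big[\mmse(s)+\E\{\mu_s(D)-\bar\mu_s(D)\}^2\big].
\]
Both $\mu_s(D)$ and $\bar\mu_s(D)$ have bounded fourth moments, and they agree unless $|D|>1/(2s)$. That event has probability at most $2\exp\{-1/(32s^2)\}+\exp\{-1/(4s^2)\}$. The Cauchy--Schwarz inequality completes the proof of \eqref{eq:nonlinear}.

\medskip\noindent\textbf{Additive rules.}
An influence function at $L_2(P)$ distance $p$ from $\psi_\eff$ has variance $V_P+p^2$ and range at least $\omega-p\nu$. Thus
\[
\cA_P(1,b)\ge V_P+\min_{p\ge0}\{p^2+2b^2(\omega-p\nu)_+^2\}=V_P+\frac{2b^2\omega^2}{1+2s^2}.
\]
The minimizer is $2b^2\nu\omega/(1+2s^2)$, which is at most $p_0$ for small $b$, so \eqref{eq:affine} gives equality. Lemma~\ref{lem:mmse} and \eqref{eq:nonlinear} then give \eqref{eq:gap}. The constants $b_0,c_0,C_0$ depend only on positive upper and lower bounds for $\omega$, $\nu$ and $p_0$.
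\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:strict}]
The Gram condition holds automatically, and $\cR_P$ does not depend on $r$. First consider the class $\cP_0$ of laws with $\theta=0$. Let $m_z(x)=\E(Y\mid X=x,Z=z)$, $\bar m=(m_1+m_0)/2$ and $\Delta=m_1-m_0$. After rescaling $a$, the influence functions for the ATT are
\[
\psi=2(2z-1)\{y-a(x)\}-\tau,\qquad\text{subject to }\E\{(a-\bar m)X\}=-\tfrac12\Cov(\Delta,X).
\]
Their variance is $4\E\Var(Y\mid X)+4\E(a-\bar m)^2-\tau^2$. The optimal choice is $a=\bar m-\gamma x/2$, with $\gamma=\Cov(\Delta,X)/\E X^2$, and
\[
V_P=4\E\Var(Y\mid X)+\Cov(\Delta,X)^2/\E X^2-(\E\Delta)^2 .
\]
For uniform $X$, binary outcomes and $\Delta=\sgn X$, this equals $1.9$. The first term is at most 1, so every maximizer of $V_P$ on $\cP_0$ has $\gamma\ne0$. In particular, it charges both feature values. Binary outcomes with $\bar m\equiv1/2$ make the first term equal to 1 and are compatible with every $\Delta$. Hence every maximizer has $\bar m\equiv1/2$.

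At a maximizer, therefore, $\psi_\eff+\tau=(2z-1)(2y-1+\gamma x)$. Among the eight records with $y\in\{0,1\}$, its maximum and minimum are attained at unique records $o^+$ and $o^-$. Both have $x=2$, and they have opposite treatments. The space $\cN_P$ is spanned by a unit function $f=(2z-1)a(x)$ with $\E\{a(X)X\}=0$, which forces $a(2)\ne0$. Thus $\nu=|f(o^+)-f(o^-)|>0$.

Near such a law, including at nonzero $\theta$, both $\psi_\eff$ and $f$ vary continuously. The extreme records remain unique, and $\omega_\eff$, $\nu$ and $p_0$ stay bounded away from zero and infinity. So \eqref{eq:gap} holds with common constants on a neighborhood.

Suppose the corollary fails along $r_j\uparrow1$ and $b_j=1/c_j\downarrow0$. Let $P_j$ maximize $\cR_P(1,b_j)$ on the class with margin $r_j$, and pass to a subsequence with $P_j\to P\in\cP_0$. For each fixed $b>0$, upper semicontinuity and monotonicity give
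\[
\cR_P(1,b)\ge\limsup_j\cR_{P_j}(1,b_j)\ge\sup_{P'\in\cP_0}V_{P'}.
\]
Letting $b\downarrow0$ shows that $P$ maximizes $V$ on $\cP_0$. Hence $\cR_{P_j}(1,b_j)<\cA_{P_j}(1,b_j)$ for large $j$. By Corollary~\ref{cor:global}, this contradicts the assumed failure.
\end{proof}

\section{Proofs for the examples}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:ate}]
Write $e=e_{\theta(P)}$, $m_z(x)=\E(Y\mid X=x,Z=z)$ and $\bar m=(1-e)m_1+em_0\in[0,1]$. After rescaling $a$, the influence functions for the ATE are
\[
\psi_a=\frac{z-e(x)}{e(x)\{1-e(x)\}}\{y-a(x)\}-\tau,\qquad\text{subject to }\E\{(a-\bar m)X\}=0 .
\]
Conditioning on $X$ and using $Y^2\le Y$ gives
\[
\|\psi_a\|_P^2=\|\psi_{\bar m}\|_P^2+\E\frac{(a-\bar m)^2}{e(1-e)},\qquad
\|\psi_{\bar m}\|_P^2\le\E\frac{\bar m(1-\bar m)}{e(1-e)}-\tau^2,
\]
with equality for binary outcomes. Approximate $\bar m$ in $L_2(P)$ by continuous functions with values in $[0,1]$. Their corrections in \eqref{eq:Pi} tend to zero. Hence $V_P=\|\psi_{\bar m}\|_P^2$ and
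\begin{equation}\label{eq:atelocal}
\cR_P(\sigma,b)\le\cA_P(\sigma,b)\le\sigma^2V_P+8b^2\max_{x\in\cK}\,\min\{e(x),1-e(x)\}^{-2}.
\end{equation}
Corollary~\ref{cor:global} now gives the first claim.

In the stratified design, every stratum has probability at least $g$ and $\cI_P=\{\psi_{\bar m}\}$. By Theorem~\ref{thm:bounds}, $\cR_P=\sigma^2V_P+2b^2\omega_P^2$. Put $t_x=|2\bar m(x)-1|$. Then $V_P\le(1-g\sum_xt_x^2)/\{4\eta_r(1-\eta_r)\}$, and $|\psi_{\bar m}+\tau|\le(1+t_x)/(2\eta_r)$ on stratum $x$.

If the maximum and minimum of $\psi_{\bar m}$ are attained in different strata $x,x'$, set $t=(t_x+t_{x'})/2$. Otherwise they are attained in one stratum $x$, and we set $t=t_x/\sqrt2$. In that case, inspecting the four records with $y\in\{0,1\}$ and using $\eta_r\le0.4$ gives
\[
\omega_P\le\max\Big\{\frac1{\eta_r},\frac{1+t_x}{2\eta_r(1-\eta_r)}\Big\}\le\frac{1+t}{\eta_r}.
\]
In both cases, $V_P\le(1-2gt^2)/\{4\eta_r(1-\eta_r)\}$ and $\omega_P\le(1+t)/\eta_r$.

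For each $t\in[0,1]$, both bounds are attained by the following law. Take $e\equiv\eta_r$ and binary outcomes with $m_1=m_0$. Let this common mean be $(1+t)/2$ and $(1-t)/2$ in two strata of probability $g$ each. Let it be $1/2$ in the other strata, which share the remaining probability equally.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:OA}]
We recall the formulas of \citet[Theorem~3.3, Corollary~2 and Section~3.4]{OA}, using their notation in this proof only. Let $H=Ph_\theta$, let $M$ bound the weights, and let $\mu_z=\E\{h_\theta(X)Y(z)\}/H$. Put $u_z=1\{Z=z\}w_z(Y-\mu_z)$ and $s=(Z-e)e^\alpha(1-e)^\beta X$. With $J=-P\partial_\theta s$ and $\gamma_\tau=P\partial_\theta(u_1-u_0)/H$, they show that
\[
\psi_{\rm OA}=\frac{u_1-u_0}H+\gamma_\tau^\top J^{-1}s,\qquad C_{\rm OA}\ge\Big(\sum_{k=0}^4a_k^{1/3}\Big)^3 .
\]
Here all $a_k$ are nonnegative, $a_0=16C_\phi^2M^2(d+1)\|J^{-1}\gamma_\tau\|_2^2$, and $a_1=a_3=2M^2/H^2$.

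The identity $u_1-u_0=A_\theta-\tau h_\theta-(Z-e)(\mu_1w_1+\mu_0w_0)$ shows that $\psi_{\rm OA}=f_{1/H,a,\xi(P)}$ for a continuous $a$. Its mean $\theta$-derivative vanishes by the definitions of $J$ and $\gamma_\tau$, because derivatives of $a$ are multiplied by $Z-e$ and have mean zero. Hence $\psi_{\rm OA}\in\cI_P$.

Its range is at most $D_1+D_2$, where $D_1=2M/H$ and $D_2=2MC_\phi\|J^{-1}\gamma_\tau\|_2$. Since $(a_1^{1/3}+a_3^{1/3})^3=4D_1^2$ and $a_0\ge4D_2^2$,
\[
C_{\rm OA}\ge4\big(D_1^{2/3}+D_2^{2/3}\big)^3\ge4(D_1+D_2)^2\ge4(\osc\psi_{\rm OA})^2 .
\]
Therefore $\cR_P(\sigma,b)\le\cA_P(\sigma,b)\le\sigma^2\|\psi_{\rm OA}\|_P^2+b^2C_{\rm OA}/2$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Asi et~al.(2024)]{Asi} Asi, H., J. C. Duchi, S. Haque, Z. Li, and F. Ruan (2024). Universally instance-optimal mechanisms for private statistical estimation. \emph{Conference on Learning Theory}.
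\bibitem[Avella-Medina(2021)]{Avella} Avella-Medina, M. (2021). Privacy-preserving parametric inference: A case for robust statistics. \emph{Journal of the American Statistical Association} 116, 969--983.
\bibitem[Awan and Slavkovi\'c(2018)]{AS} Awan, J. and A. Slavkovi\'c (2018). Differentially private uniformly most powerful tests for binomial data. \emph{Advances in Neural Information Processing Systems} 31.
\bibitem[Barber and Duchi(2014)]{Barber} Barber, R. F. and J. C. Duchi (2014). Privacy and statistical risk: Formalisms and minimax bounds. arXiv:1412.4451.
\bibitem[Cai et~al.(2021)]{Cai} Cai, T. T., Y. Wang, and L. Zhang (2021). The cost of privacy: Optimal rates of convergence for parameter estimation with differential privacy. \emph{Annals of Statistics} 49, 2825--2850.
\bibitem[Chatzikokolakis et~al.(2013)]{Chatz} Chatzikokolakis, K., M. E. Andr\'es, N. E. Bordenabe, and C. Palamidessi (2013). Broadening the scope of differential privacy using metrics. \emph{Privacy Enhancing Technologies Symposium}.
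\bibitem[Cover and Thomas(2006)]{Cover} Cover, T. M. and J. A. Thomas (2006). \emph{Elements of Information Theory}, 2nd ed. Wiley.
\bibitem[Dwork and Lei(2009)]{DworkLei} Dwork, C. and J. Lei (2009). Differential privacy and robust statistics. \emph{ACM Symposium on Theory of Computing}.
\bibitem[Dwork et~al.(2006)]{DMNS} Dwork, C., F. McSherry, K. Nissim, and A. Smith (2006). Calibrating noise to sensitivity in private data analysis. \emph{Theory of Cryptography Conference}.
\bibitem[Ehm et~al.(2016)]{Ehm} Ehm, W., T. Gneiting, A. Jordan, and F. Kr\"uger (2016). Of quantiles and expectiles: Consistent scoring functions, Choquet representations and forecast rankings. \emph{Journal of the Royal Statistical Society, Series B} 78, 505--562.
\bibitem[Fernandes et~al.(2021)]{Fernandes} Fernandes, N., A. McIver, and C. Morgan (2021). The Laplace mechanism has optimal utility for differential privacy over continuous queries. arXiv:2105.07176.
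\bibitem[Ghosh et~al.(2012)]{Ghosh} Ghosh, A., T. Roughgarden, and M. Sundararajan (2012). Universally utility-maximizing privacy mechanisms. \emph{SIAM Journal on Computing} 41, 1673--1693.
\bibitem[Guha and Reiter(2025)]{Guha} Guha, S. and J. P. Reiter (2025). Differentially private estimation of weighted average treatment effects for binary outcomes. \emph{Computational Statistics \& Data Analysis} 207, 108145.
\bibitem[Hampel(1974)]{Hampel} Hampel, F. R. (1974). The influence curve and its role in robust estimation. \emph{Journal of the American Statistical Association} 69, 383--393.
\bibitem[Koufogiannis et~al.(2015)]{Koufogiannis} Koufogiannis, F., S. Han, and G. J. Pappas (2015). Optimality of the Laplace mechanism in differential privacy. arXiv:1504.00065.
\bibitem[Lebeda et~al.(2025)]{Lebeda} Lebeda, C. J., M. Even, A. Bellet, and J. Josse (2025). Model agnostic differentially private causal inference. arXiv:2505.19589.
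\bibitem[Lee et~al.(2019)]{Lee} Lee, S. K., L. Gresele, M. Park, and K. Muandet (2019). Privacy-preserving causal inference via inverse probability weighting. arXiv:1905.12592.
\bibitem[Lehmann and Casella(1998)]{Lehmann} Lehmann, E. L. and G. Casella (1998). \emph{Theory of Point Estimation}, 2nd ed. Springer.
\bibitem[McMillan et~al.(2022)]{McMillan} McMillan, A., A. Smith, and J. Ullman (2022). Instance-optimal differentially private estimation. arXiv:2210.15819.
\bibitem[Ohnishi and Awan(2024)]{OA} Ohnishi, Y. and J. Awan (2024). Differentially private covariate balancing causal inference. arXiv:2410.14789, revised version.
\bibitem[Reimherr and Awan(2019)]{KNG} Reimherr, M. and J. Awan (2019). KNG: The K-norm gradient mechanism. \emph{Advances in Neural Information Processing Systems} 32.
\bibitem[Robins et~al.(1994)]{RRZ} Robins, J. M., A. Rotnitzky, and L. P. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association} 89, 846--866.
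\bibitem[Smith(2011)]{Smith} Smith, A. (2011). Privacy-preserving statistical estimation with optimal convergence rates. \emph{ACM Symposium on Theory of Computing}.
\bibitem[Steinberger(2024)]{Steinberger} Steinberger, L. (2024). Efficiency in local differential privacy. \emph{Annals of Statistics} 52, 2139--2166.
\bibitem[Stewardson et~al.(2026)]{Stewardson} Stewardson, D., G. W. White, and A. Groce (2026). Differentially private average treatment effect estimation by propensity score blocking. arXiv:2609.09536.
\bibitem[Takakura(2026)]{Takakura} Takakura, S. (2026). Instance-optimal moment estimation in the add-remove model of differential privacy. arXiv:2611.25425.
\bibitem[van der Vaart(1998)]{vdV} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[Zhao(2019)]{Zhao} Zhao, Q. (2019). Covariate balancing propensity score by tailored loss functions. \emph{Annals of Statistics} 47, 965--993.
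\end{thebibliography}

\end{document}
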